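# Minimum Variance Convex Weights for Higher Order Empirical Derivatives

Claude

*Autonomous unpublished manuscript*

## Abstract

The $q$th order empirical derivative is obtained by taking a weighted average of symmetric difference quotients $q$ times in a row. The minimum variance weights are known for $q=1$. We ask which nonnegative weights should be used at the higher levels, for equispaced design, i.i.d. errors and lags at most $k$. The answer is that one should not average again. If the first level carries its minimum variance weights, then for every $q$ the variance is asymptotically minimized, as $k\to\infty$, by the single widest quotient at all other levels. This follows from a new sharp inequality for convolutions of the Epanechnikov density with symmetric unimodal laws. At the same $k$, the higher order weights currently in use have a variance that is larger by a factor exponential in $q$. When the first level is optimized as well, we find the exact minimum and all minimizers for $q=2$ and every $k$. For $q\ge3$ we do so under a restriction on the lags, and without that restriction we determine the minimum within a factor $3q/(2q-1)$. Finally, we show that nonnegativity itself has an exponential price.

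**Keywords:** nonparametric derivative estimation, empirical derivative, minimum variance weights, sharp Fourier inequality, intersecting families

## 1. Introduction

We first review what is known about the choice of weights and state the question. Empirical derivatives and their variance are introduced afterwards.

### 1.1 Previous Methods And Objectives

Difference quotients of noisy data are too variable to serve as derivative estimates. Charnigo et al. (2011) and De Brabanter et al. (2013) therefore average the symmetric quotients with lags $j=1,\dots,k$. Weights proportional to $j^2$ minimize the variance of this average. Higher order derivatives are obtained by repeating the operation on its own output. The variance is then no longer a quadratic function of the weights, and De Brabanter et al. (2013, Section 3) remark that no simple formulas for the minimizing weights exist. They keep the optimal first level, use weights proportional to $j$ at the later levels, and derive the order of the resulting variance.

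Later work has mostly avoided the recursion. Wang and Lin (2015) apply weighted least squares to a difference sequence, and Liu and De Brabanter (2020) treat first and second order derivatives in random design. Dai et al. (2016) minimize the variance over all linear combinations of the observations in a window, for any order of the derivative and a given level of bias reduction. Such unconstrained optima are related to the least squares formulas of Lanczos (1956) and Savitzky and Golay (1964), see the survey of Diekema and Koornwinder (2012). In harmonic analysis, Kravitz and Steinerberger (2020), Richardson (2023) and Gaitán et al. (2026) find the single averaging kernel that makes differences of the averaged signal smallest in operator norm. None of these results gives the best way to iterate averages of difference quotients.

The weights of De Brabanter et al. (2013) are *convex*, i.e. nonnegative with sum one. This makes the expectation of every intermediate estimate an average of the corresponding true derivative, so that signs and bounds of derivatives are preserved. Our question is: *which convex weights at the higher levels minimize the variance?* Since averaging is so effective at the first level, one would expect it to help at the next ones. We prove that, for large $k$, it does not, whatever the order of the derivative. The problem is not convex, because the estimator is a product of $q$ filters, so checking first order conditions is not sufficient.

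The rest of the paper is arranged as follows. Section 2 proves the optimality of the widest quotient on top of the minimum variance first level. Section 3 optimizes all levels jointly. Section 4 compares the optimum with the weights in use and with weights of arbitrary sign. Section 5 concludes, and the proofs are in the appendices.

### 1.2 Empirical Derivatives

Consider the model
$$Y_i=m(x_i)+e_i,\qquad x_i=x_1+(i-1)\Delta,\qquad i=1,\dots,n, \tag{1}$$
where the $e_i$ are i.i.d. with mean zero and variance $\sigma^2\in(0,\infty)$. Set $Y_i^{(0)}=Y_i$ and
$$Y_i^{(l)}=\sum_{j=1}^k w_{j,l}\,\frac{Y^{(l-1)}_{i+j}-Y^{(l-1)}_{i-j}}{2j\Delta},\qquad \sum_{j=1}^k w_{j,l}=1,\qquad l=1,\dots,q. \tag{2}$$
We only consider interior points, $qk+1\le i\le n-qk$. Weights may vanish, so a level may have a maximal lag smaller than $k$. The variance of $Y_i^{(1)}$ is minimized by
$$w_{j,1}=\frac{6j^2}{k(k+1)(2k+1)} \tag{3}$$
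(De Brabanter et al., 2013, Proposition 1). We say that level $l$ uses the *widest quotient* if $w_{k,l}=1$ and its other weights vanish.

For convex weights and smooth $m$,
$$\mathbf E\,Y_i^{(q)}=\mathbf E\,m^{(q)}\Big(x_i+\Delta\sum_{l=1}^qJ_lU_l\Big),$$
where all $J_l$ and $U_l$ are independent, $\mathbf P(J_l=j)=w_{j,l}$, and $U_l$ is uniform on $[-1,1]$. All convex weights therefore obey the same bias bound $\frac12qk\Delta\sup|m^{(q+1)}|$.

For a probability measure $\mu$ on $[0,1]$ define
$$S_\mu(\omega)=\int\frac{\sin t\omega}{t}\,d\mu(t),$$
where the integrand equals $\omega$ at $t=0$. Let $\mu_l$ put mass $w_{j,l}$ at $j/k$. At frequency $\theta$, level $l$ has transfer function $\sqrt{-1}\,S_{\mu_l}(k\theta)/(k\Delta)$. Parseval's identity gives
$$\mathbf{Var}(Y_i^{(q)})=\frac{\sigma^2}{k^{2q+1}\Delta^{2q}}\,V,\qquad V=\frac1\pi\int_0^{\pi k}\prod_{l=1}^qS_{\mu_l}(\omega)^2\,d\omega. \tag{4}$$
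The normalized variance $V$ depends only on the weights. We write
$$c_r=4^{-r}\binom{2r}{r}=\frac1\pi\int_0^\pi\sin^{2r}\omega\,d\omega .$$

## 2. Optimal Weights At The Higher Levels

In this section the first level carries the weights (3). We solve the limiting problem and then return to the estimator.

### 2.1 A Sharp Inequality

As $k\to\infty$, the measure belonging to (3) converges weakly to $3t^2\,dt$, whose transform is
$$L(\omega)=\frac{3(\sin\omega-\omega\cos\omega)}{\omega^2}.$$

**Theorem 1** *Let $r\ge1$, let $\mu_1,\dots,\mu_r$ be probability measures on $[0,1]$, and put $\gamma=\sum_{l=1}^r\int(1-t^2)\,d\mu_l(t)$. Then*
$$\frac1\pi\int_0^\infty L(\omega)^2\prod_{l=1}^rS_{\mu_l}(\omega)^2\,d\omega\ \ge\ \frac32\,c_r\Big(1+\frac{\gamma}{30}\Big).$$
*The left side equals $\frac32c_r$ if and only if every $\mu_l$ is the point mass at $1$.*

Proof: see Appendix A. ■

The function $L(\omega)/\omega$ is the characteristic function of the Epanechnikov density $\frac34(1-x^2)_+$. The function $S_\mu(\omega)/\omega$ is that of a mixture of uniform laws on intervals $[-t,t]$, i.e. of a general symmetric unimodal law on $[-1,1]$. Theorem 1 can thus be read as follows. If $f$ is the convolution of the Epanechnikov density with $r$ such laws, then
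$$\int \{f^{(r+1)}(x)\}^2\,dx\ \ge\ \tfrac32c_r ,$$
with equality only if all $r$ laws are uniform on $[-1,1]$.

The inequality does not hold frequency by frequency. On $[0,\pi]$ we have $S_\mu(\omega)\ge\sin\omega$, but beyond $\pi$ averaging can make $|S_\mu|$ much smaller than $|\sin\omega|$. The proof shows that this saving never makes up for the loss at low frequencies, uniformly in the number of levels.

### 2.2 Consequences For The Variance

**Theorem 2** *Assume model (1), fix $q\ge2$, and let the first level carry the weights (3).*

*(a) If the levels $2,\dots,q$ use the widest quotient, then*
$$V=\frac{3c_{q-1}k^2}{(k+1)(2k+1)}\left\{1+\frac{6(q-1)k}{q(k+1)(2k+1)}\right\}\longrightarrow\frac32c_{q-1}\qquad\text{as }k\to\infty .$$

*(b) For each $k$, choose arbitrary convex weights at the levels $2,\dots,q$, and put $\gamma_k=\sum_{l=2}^q\sum_{j=1}^kw_{j,l}(1-j^2/k^2)$. Then*
$$\liminf_{k\to\infty}\Big\{V-\frac32c_{q-1}\Big(1+\frac{\gamma_k}{30}\Big)\Big\}\ge0 .$$

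*Hence the minimum of $V$ over convex weights at the levels $2,\dots,q$ tends to $\frac32c_{q-1}$, and every asymptotically optimal choice has $\gamma_k\to0$.*

Proof: see Appendix B. ■

The optimal recursion is therefore
$$Y_i^{(l)}=\frac{Y_{i+k}^{(l-1)}-Y_{i-k}^{(l-1)}}{2k\Delta},\qquad l\ge2 .$$
It does not depend on $q$, so one pass through the data is asymptotically optimal in this class for all orders at once. Part (b) shows that the optimum is essentially unique: for every $\epsilon>0$, the weight on lags below $(1-\epsilon)k$ must vanish in the limit.

## 3. Optimizing All Levels Jointly

We now let the first level vary too. By (4), the problem becomes symmetric in the $q$ levels. Let $j_l^-$ be the smallest lag with positive weight at level $l$. We consider convex weights such that
$$\sum_{l\ne l_0}(k-j_l^-)\le k\qquad\text{for some level }l_0. \tag{5}$$
Condition (5) always holds for $q=2$. For $q\ge3$ it is a real restriction. It allows, for example, two arbitrary levels and the widest quotient elsewhere. It also allows one arbitrary level and lags $j\ge k(q-2)/(q-1)$ elsewhere.

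**Theorem 3** *Assume model (1), and let $q\ge2$ and $k\ge1$. All convex weights that satisfy (5) have*
$$V\ge\frac{3c_{q-1}k^2}{2k^2+1+3k/(2q-1)} .$$
*Equality holds if and only if $q-1$ levels use the widest quotient and the weights at the remaining level are proportional to*
$$1^2,\ 2^2,\ \dots,\ (k-1)^2,\ \frac{q}{2q-1}\,k^2 .$$

Proof: see Appendix C. ■

This result is exact for every $k$. The minimizers are not symmetric in the levels, since all averaging is done at one of them. Their weights differ from (3), apart from normalization, only at the last lag. For $q=1$ both formulas reduce to the known first order result.

The proof rests on the Erdős–Ko–Rado theorem, applied to the winning coalitions of a weighted majority vote among the levels. This way of using the theorem goes back to Liggett (1977), who studied convex combinations of Bernoulli variables.

**Corollary 4** *Assume model (1). For every $k$, the smallest variance of the second order empirical derivative over all convex weights at both levels is*
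$$\frac{3\sigma^2}{2k^3(2k^2+k+1)\Delta^4}.$$

Without (5) we have the following bound.

**Proposition 5** *Assume model (1). For all $q$, all $k$ and all convex weights, $V\ge c_q$.*

Proof: $\sin(x)/x$ decreases on $[0,\pi]$, so $S_{\mu_l}(\omega)\ge\sin\omega\ge0$ there. Restrict the integral (4) to $[0,\pi]$. ■

The minimum in Theorem 3 is less than $\frac32c_{q-1}=\frac{3q}{2q-1}c_q$. Dropping (5) can therefore reduce the variance by a factor of at most $3q/(2q-1)$. We expect that it does not reduce it at all, but we have not proved this for $q\ge3$.

## 4. Comparison With Other Weights

### 4.1 The Weights In Use

De Brabanter et al. (2013, Theorem 4) combine (3) with $w_{j,l}=2j/\{k(k+1)\}$ for $l\ge2$. With the same $k$ at all levels, this choice gives
$$\lim_{k\to\infty}V=\frac1\pi\int_0^\infty L(\omega)^2\Big\{\frac{2(1-\cos\omega)}{\omega}\Big\}^{2(q-1)}d\omega \tag{6}$$
(see Appendix D). The $q$th root of (6) tends to $\max_{\omega>0}\{2(1-\cos\omega)/\omega\}^2\approx2.10$, while $\frac32c_{q-1}\sim\frac32(\pi q)^{-1/2}$. At the same $k$, the widest quotient thus reduces the variance by a factor exponential in $q$. The factor is $2.6$ for $q=2$ and about $6.1$ for $q=3$.

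### 4.2 Weights Of Arbitrary Sign

Without the sign constraint, the problem reduces to the classical extremal property of kernel polynomials. We record the outcome as a benchmark.

**Proposition 6** *Assume model (1) and put $K=qk$. Over all real weights in (2), the minimum of $\mathbf{Var}(Y_i^{(q)})$ is*
$$\frac{\sigma^2}{\Delta^{2q}}\cdot\frac{(2q)!\,(2q+1)!\,(K-q)!}{4^q\,(q!)^2\,(2K+1)\,(K+q)!}.$$
*As $k\to\infty$, the corresponding value of $V$ tends to*
$$v_q=\frac{(2q)!\,(2q+1)!}{(q!)^2(2q)^{2q+1}}.$$

Proof: see Appendix D. ■

The constant $v_q$ is also the limit for the least squares fit of degree $q$ on the same $2K+1$ points, as follows from the norms of the Gram polynomials (Diekema and Koornwinder, 2012, equation (2.13)). So the recursion itself costs nothing asymptotically. By Stirling's formula, $v_q\sim2(2/e)^{2q}$. Together with Proposition 5, this shows that convexity multiplies the limiting minimum variance by a factor of exact order $q^{-1/2}(e^2/4)^q$. Table 1 shows that the price is still small for $q=2$.

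| $q$ | weights in use, (6) | Theorem 2 | real weights, $v_q$ |
|---|---|---|---|
| 1 | $3/2$ | $3/2$ | $3/2$ |
| 2 | $39/20=1.950$ | $3/4=0.750$ | $45/64\approx0.703$ |
| 3 | $69/20=3.450$ | $9/16\approx0.563$ | $175/486\approx0.360$ |

Table 1: Limits of the normalized variance $V$ as $k\to\infty$.

## 5. Conclusion

We determined the convex weights that asymptotically minimize the variance of an empirical derivative of any order, given the minimum variance first level and lags no larger than at that level. They use only the widest quotient after the first level. The same structure is exactly optimal when all levels are free, for $q=2$ in general and for $q\ge3$ under condition (5). Removing this condition is an open problem.

Our criterion is the one used for the first order weights, namely the variance at a given maximal lag. The widest quotient has the same order of bias as the weights in use, but a larger constant, and we do not claim that it minimizes the mean squared error once $k$ is tuned. All results concern interior points of an equispaced design.

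## Appendix A. Proof Of Theorem 1

Write $s=\sin\omega$, $\operatorname{sinc}x=\sin(x)/x$, and
$$B=\prod_{l=1}^rS_{\mu_l},\qquad D_l=S_{\mu_l}-s,\qquad \gamma_l=\int(1-t^2)\,d\mu_l .$$
Let $dP=\frac{2}{3\pi}L(\omega)^2d\omega$ on $(0,\infty)$. We have to show that
$$I:=c_r^{-1}\int B^2\,dP\ \ge\ 1+\gamma/30 .$$

### A.1 Two Pointwise Inequalities

**Lemma 7** *For $0\le t\le1$ and $\omega\ge0$,*
$$-\tfrac57(1-t^2)\le\operatorname{sinc}(t\omega)-\operatorname{sinc}\omega\le\tfrac75(1-t^2).$$

Proof: Denote the difference by $d$. The positive critical points of sinc solve $\tan x=x$, and $|\operatorname{sinc}x|=(1+x^2)^{-1/2}$ at these points. The first is a minimum beyond $4.49$ and the second is a maximum beyond $7.72$. So sinc decreases on $[0,4.49]$, is at least $-0.22$ everywhere, and is at most $0.13$ on $[\pi,\infty)$. Since $d\ge0$ for $\omega\le\pi$, we get $-0.35\le d\le1.22$. This proves the lower bound for $t^2\le1/2$ and the upper bound for $t^2\le1/8$.

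Next, $x\operatorname{sinc}'x=\cos x-\operatorname{sinc}x$ is bounded in absolute value by $(1+x^{-2})^{1/2}$. It is also bounded by $x/2$, because $\operatorname{sinc}'x=-\int_0^1u\sin(ux)\,du$, and it is nonpositive on $[0,4.49]$. Hence $-1.12\le x\operatorname{sinc}'x\le1.025$ for all $x>0$. Integration from $t\omega$ to $\omega$ gives
$$-1.025\log(1/t)\le d\le1.12\log(1/t).$$
By convexity of $-\log$, we have $\log(1/t)\le(1-t^2)\log2$ for $t^2\ge1/2$, and $\log(1/t)\le\frac47(1-t^2)\log8$ for $t^2\ge1/8$. It remains to note that $1.025\log2<5/7$ and $1.12\cdot\frac47\log8<7/5$. ■

**Lemma 8** *Let $D^\pm=\sum_l\max(\pm D_l,0)$. Where $s\ne0$,*
$$B^2\ge s^{2r}+2s^{2r-1}\sum_lD_l-2s^{2r-2}D^+D^- .$$
*Moreover, $2D^+D^-\le\frac12\gamma^2\omega^2$, and $D^+D^-=0$ if $\omega\le\pi$ or $r=1$.*

Proof: Put $z_l=D_l/s$, and let $z^+$ and $z^-$ be the sums of the positive and negative parts of the $z_l$. Then $s^2z^+z^-=D^+D^-$, so the first claim is
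$$\prod_l(1+z_l)^2\ge2(1+z^+)(1-z^-)-1 .$$
If $z^->1$, the right side is negative. Otherwise $\prod_l(1+z_l)\ge(1+z^+)(1-z^-)\ge0$, and we use $y^2\ge2y-1$.

By Lemma 7, $-\frac57\gamma_l\omega\le D_l\le\frac75\gamma_l\omega$. Let $\gamma'$ be the sum of the $\gamma_l$ over the levels with $D_l>0$. Then $D^+D^-\le\gamma'(\gamma-\gamma')\omega^2\le\gamma^2\omega^2/4$. Finally, all $D_l$ are nonnegative on $[0,\pi]$, and for $r=1$ one of $D^\pm$ vanishes. ■

### A.2 Three Integrals

Up to a factor of modulus one, $L$ is the Fourier transform of the function $\frac32x$ on $[-1,1]$. Computing the autocorrelation of this function gives
$$\int\cos t\omega\,dP=\rho(t):=\begin{cases}1-\frac32|t|+\frac14|t|^3,&|t|\le2,\\0,&|t|>2.\end{cases}$$
Note that $\rho(2-t)=-\frac32t+\frac32t^2-\frac14t^3$ for $0\le t\le2$. The binomial theorem gives
$$s^{2r}=c_r\Big(1-\frac{2r}{r+1}\cos2\omega+\cdots\Big),\qquad s^{2r-1}=2c_r\Big(\sin\omega-\frac{r-1}{r+1}\sin3\omega+\cdots\Big).$$
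The omitted terms have frequencies at least $4$ and $5$, respectively. They do not contribute below, because $\rho$ vanishes outside $(-2,2)$.

For $0\le t\le2$, we obtain
$$H_r(t):=c_r^{-1}\int s^{2r}\cos t\omega\,dP=\rho(t)-\frac{r}{r+1}\rho(2-t)=1-\frac{3t+3rt^2}{2(r+1)}+\frac{(2r+1)t^3}{4(r+1)} . \tag{7}$$
In particular $H_r(0)=1$, which settles the case $\gamma=0$. Given the inequality, this also proves the statement on equality. From now on $\gamma>0$.

For $-1\le t\le2$, we obtain
$$F(t):=c_r^{-1}\int s^{2r-1}\sin t\omega\,dP=\rho(1-t)-\rho(1+t)-\frac{r-1}{r+1}\rho(3-t),$$
that is,
$$F(t)=\frac{3t-t^3}2-\kappa\big((t-1)_+\big),\qquad\kappa(v)=\frac{3v-3v^2-(r+\frac12)v^3}{r+1}. \tag{8}$$

Let $0<b\le1$ be such that $\kappa\ge0$ on $[0,b]$. Let $\xi$ have the triangular density $(b-|x|)_+/b^2$, and put
$$M(\omega)=\mathbf E\cos\xi\omega=\frac{2(1-\cos b\omega)}{b^2\omega^2}\in[0,1].$$
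Since $\omega^2M(\omega)$ is bounded, each term of the lower bound in Lemma 8 is $P$-integrable after multiplication by $M$. We estimate the three resulting integrals.

*First term.* We have $\mathbf E|\xi|=b/3$ and $\mathbf E\xi^2=b^2/6$. By (7),
$$c_r^{-1}\int Ms^{2r}dP=\mathbf EH_r(|\xi|)\ge1-\frac b{2(r+1)}-\frac{rb^2}{4(r+1)} . \tag{9}$$

*Second term.* For $0\le t\le1$, (8) gives
$$F_b(t):=c_r^{-1}\int Ms^{2r-1}\sin t\omega\,dP=\mathbf EF(t+\xi)=\frac{3t-t^3}2-\frac{b^2t}4-J(t),$$
where
$$J(t)=b^{-2}\int_0^b\kappa(v)\,\{b-v-(1-t)\}_+\,dv .$$
Since $0\le b-v\le1$, we have $\{b-v-(1-t)\}_+\le t(b-v)$. Hence $J(t)\le tJ(1)$, and so
$$F_b(t)/t-F_b(1)\ge(1-t^2)/2 .$$
This extends to $t=0$ by continuity. Integrating with respect to $\mu_l$ and summing over $l$ yields
$$2c_r^{-1}\int Ms^{2r-1}\sum_lD_l\,dP\ge\gamma . \tag{10}$$
For $r=1$ there is no third term. Letting $b\to0$ in (9) and (10) then gives $I\ge1+\gamma$. From now on $r\ge2$.

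*Third term.* Use (7) with $r-1$ in place of $r$, together with $c_{r-1}/c_r=2r/(2r-1)$. This gives
$$c_r^{-1}\int_0^\infty\omega^2Ms^{2r-2}dP=\frac{2c_{r-1}}{b^2c_r}\{1-H_{r-1}(b)\}=\frac6{(2r-1)b}+\frac{6(r-1)}{2r-1}-b .$$
The part of this integral over $(0,\pi)$ is not needed in Lemma 8, so we bound it from below. On $(0,\pi)$,
$$1-\omega\cot\omega=2\sum_{\nu\ge1}\frac{\omega^2}{\nu^2\pi^2-\omega^2},\qquad y(\omega):=\frac{L(\omega)}{s}=\frac{3(1-\omega\cot\omega)}{\omega^2}. \tag{11}$$
Both functions are power series with nonnegative coefficients, so $\omega^2y^2$ is convex. Also $y(\pi/2)=12/\pi^2$. The probability density $s^{2r}/(\pi c_r)$ on $(0,\pi)$ has mean $\pi/2$. For $b\le2/5$, Jensen's inequality and $M\ge1-b^2\omega^2/12$ therefore give
$$c_r^{-1}\int_0^\pi\omega^2Ms^{2r-2}dP\ge\Big(1-\frac{b^2\pi^2}{12}\Big)\cdot\frac23\cdot\frac{\pi^2}4\cdot\frac{144}{\pi^4}>2 .$$
Consequently, for $b\le2/5$,
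$$c_r^{-1}\int_\pi^\infty\omega^2Ms^{2r-2}dP\le\frac6{(2r-1)b}+\frac{2(r-2)}{2r-1}. \tag{12}$$

### A.3 The Case $\gamma\le1/5$

Take $b=6\gamma/(2r-1)$. Then $b\le2/5$ and $(r+\frac12)b^2\le2/5$, so $\kappa\ge0$ on $[0,b]$. Combining $B^2\ge MB^2$ with Lemma 8, (9), (10) and (12) yields
$$I\ge1+\gamma\Big\{\frac12-\frac3{(r+1)(2r-1)}\Big\}-\gamma^2\Big\{\frac{9r}{(r+1)(2r-1)^2}+\frac{r-2}{2r-1}\Big\}.$$
The first bracket is at least $1/6$. The second equals $2/3$ for $r=2$ and $0.47$ for $r=3$, and it is at most $36/245+1/2<2/3$ for $r\ge4$. Hence
$$I\ge1+\gamma/6-2\gamma^2/3\ge1+\gamma/30 .$$

### A.4 The Case $\gamma>1/5$

Here the frequencies in $(0,\pi)$ suffice. For these, the product formula for the sine and (11) give
$$\frac{\sin t\omega}{t\sin\omega}=\prod_{\nu\ge1}\Big\{1+\frac{(1-t^2)\omega^2}{\nu^2\pi^2-\omega^2}\Big\}\ge1+\frac{1-t^2}2(1-\omega\cot\omega).$$
Thus $B^2\ge s^{2r}\{1+\gamma(1-\omega\cot\omega)\}$ on $(0,\pi)$, and $I\ge I_0+\gamma I_1$ with
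$$I_0=c_r^{-1}\int_0^\pi s^{2r}dP,\qquad I_1=c_r^{-1}\int_0^\pi s^{2r}(1-\omega\cot\omega)\,dP .$$
Apply Jensen's inequality to the convex function $y^2(1-\omega\cot\omega)$, with the density $s^{2r+2}/(\pi c_{r+1})$. This gives
$$I_1\ge\frac23\cdot\frac{c_{r+1}}{c_r}\cdot\frac{144}{\pi^4}\ge\frac{80}{\pi^4}>0.82 .$$

Since $H_r(0)=1$, we have
$$1-I_0=\frac6{\pi c_r}\int_\pi^\infty\Big(\frac{s^{2r+2}}{\omega^4}-\frac{2s^{2r+1}\cos\omega}{\omega^3}+\frac{s^{2r}\cos^2\omega}{\omega^2}\Big)d\omega .$$
Integration by parts shows that the middle term contributes a negative amount. Let $g\ge0$ be even and $\pi$-periodic, and let $f$ be convex. Pairing $\nu\pi+\theta$ with $(\nu+1)\pi-\theta$ gives
$$\int_\pi^\infty fg\le\Big\{\sum_{\nu\ge1}f(\nu\pi)-\tfrac12f(\pi)\Big\}\int_0^\pi g .$$
We apply this to the other two terms, with $\int_0^\pi s^{2r+2}\le\pi c_r$ and $\int_0^\pi s^{2r}\cos^2\omega=\pi c_r/(2r+2)$. For $r\ge2$ we get
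$$1-I_0\le6\Big(\frac1{90}-\frac1{2\pi^4}\Big)+\frac6{2r+2}\Big(\frac16-\frac1{2\pi^2}\Big)<0.152 .$$
Hence $I\ge0.848+0.82\gamma$, which exceeds $1+\gamma/30$ for $\gamma>1/5$.

## Appendix B. Proof Of Theorem 2

(a) Put $r=q-1$. Under (3), the coefficient of $Y_{i+j}$ in $\Delta Y_i^{(1)}$ is
$$a_j=\frac{3j}{k(k+1)(2k+1)},\qquad|j|\le k .$$
The coefficient sequence of $\Delta^qY_i^{(q)}$ is a sum of $r+1$ translates of $(a_j)$, spaced $2k$ apart and multiplied by $(-1)^{r-\nu}\binom r\nu(2k)^{-r}$, $\nu=0,\dots,r$. Neighboring translates overlap in one point, where they have the same sign. The sum of the squared coefficients is therefore
$$(2k)^{-2r}\Big\{\binom{2r}r\sum_{|j|\le k}a_j^2+2\binom{2r}{r+1}a_k^2\Big\}.$$
Insert $\sum a_j^2=3/\{k(k+1)(2k+1)\}$ and multiply by $k^{2q+1}$ to obtain the formula.

(b) Take a subsequence along which the lower limit is attained. By compactness, we may assume that $\mu_2,\dots,\mu_q$ converge weakly along it. The measure $\mu_1$ converges weakly to $3t^2dt$. The functions $\sin(t\omega)/t$ and $1-t^2$ are continuous in $t\in[0,1]$. Hence all $S_{\mu_l}$ converge pointwise, and $\gamma_k$ converges to the value $\gamma$ of the limit measures. Fatou's lemma in (4) and Theorem 1 with $r=q-1$ give $\liminf V\ge\frac32c_{q-1}(1+\gamma/30)$.

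## Appendix C. Proof Of Theorem 3

Put $r=q-1$ and $C=\binom{2r}r$. Let $d_j=\delta_j-\delta_{-j}$, where $\delta_j$ is the unit sequence at $j\in\mathbb Z$. Then $V=k^{2q+1}\|h\|^2$, with the $\ell^2(\mathbb Z)$ norm and
$$h=\sum_{j_1,\dots,j_q}\Big(\prod_{l=1}^q\frac{w_{j_l,l}}{2j_l}\Big)\,d_{j_1}*\cdots*d_{j_q}. \tag{13}$$
Define the odd sequence $\beta$ by $\beta(j)=j$ for $|j|<k$, $\beta(k)=kq/(2q-1)$, and $\beta(j)=0$ for $|j|>k$. Let $\varphi=d_k^{*r}*\beta$.

**Lemma 9** *Let $1\le j_1\le\dots\le j_q\le k$ and $\sum_{l\ge2}(k-j_l)\le k$. Then*
$$g:=\frac1{2k}\langle\varphi,\,d_{j_1}*\cdots*d_{j_q}\rangle\ \ge\ C\prod_{l=1}^q\frac{j_l}k ,$$
*with equality if and only if at most one $j_l$ is smaller than $k$.*

We first derive the theorem. Let
$$W=\sum_{j=1}^kj\beta(j)=\frac12\Big\{\frac{2k^3+k}3+\frac{k^2}{2q-1}\Big\}.$$
The weights in the theorem are $j\beta(j)/W$ at one level and the widest quotient elsewhere. They give $h^*=\varphi/\{2W(2k)^r\}$.

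Under (5), every tuple with positive weight in (13) satisfies the hypothesis of Lemma 9 after sorting. Hence $\langle\varphi,h\rangle\ge C(2k)^{-r}$, with equality for $h=h^*$. It follows that
$$\langle h^*,h\rangle\ge\|h^*\|^2=\frac{c_r}{2Wk^{2r}},\qquad\text{and so}\qquad\|h\|^2\ge\|h^*\|^2+\|h-h^*\|^2 .$$
This is the stated bound.

Equality forces $h=h^*$ and equality in Lemma 9 for every tuple with positive weight. Then at most one level has weight on lags below $k$. The weights at this level are determined by $h=h^*$, because convolution with $d_k$ is injective on finitely supported sequences.

**Proof of Lemma 9.** Put $u_l=1-j_l/k$ and $\tau=\sum_{l\ge2}u_l$. Then $1>u_1\ge\dots\ge u_q\ge0$ and $\tau\le1$. For $A\subseteq\{1,\dots,q\}$ let
$$Z(A)=\sum_{l\in A}u_l-\sum_{l\notin A}u_l\in(-2,2).$$

*Step 1: a formula for $g$.* Expanding the convolutions gives
$$2kg=\sum_A(-1)^{q-|A|}\sum_{\nu=0}^r(-1)^{r-\nu}\binom r\nu\,\beta\big(k\{2(|A|-\nu)-1-Z(A)\}\big).$$
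The sets $A$ and $A^c$ contribute equally. If $Z(A)>0$, only $\nu=|A|-1$ contributes. If $Z(A)=0$, only $\nu=|A|-1$ and $\nu=|A|$ contribute. Hence
$$g=\sum_{Z(A)>0}\binom r{|A|-1}\{1-Z(A)\}+\frac q{2(2q-1)}\sum_{Z(A)=0}\binom q{|A|}. \tag{14}$$
If all $u_l=0$, this equals $\frac q{2(2q-1)}\binom{2q}q=C$, as claimed. Assume from now on that $u_1>0$.

For the family of all sets that contain $1$,
$$\sum_{A\ni1}\binom r{|A|-1}=C,\qquad\sum_{A\ni1}\binom r{|A|-1}\{1-Z(A)\}=C(1-u_1). \tag{15}$$
The first identity is Vandermonde's. The second follows by complementing $A\setminus\{1\}$ within $\{2,\dots,q\}$. If $\tau=0$, then (14) and (15) give $g=C(1-u_1)$, which is the case of equality. Assume from now on that $\tau>0$.

*Step 2: breaking ties.* Choose an index $p$ at random, with probabilities proportional to $u_p$. Let $\mathcal W$ consist of the sets with $Z(A)>0$ and the sets with $Z(A)=0$ that contain $p$. A set with $Z(A)=0$ contains $p$ with probability $1/2$. Pairing $A$ with $A^c$, we find
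$$\mathbf E\sum_{A\in\mathcal W,\,Z(A)=0}\binom r{|A|-1}=\frac14\sum_{Z(A)=0}\binom q{|A|}.$$
This is at most the last term of (14). We can therefore fix $p$ such that
$$g\ge\sum_{A\in\mathcal W}\binom r{|A|-1}\{1-Z(A)\}.$$
The family $\mathcal W$ contains exactly one set of each complementary pair. It is also intersecting. Indeed, disjoint $A,A'\in\mathcal W$ would satisfy $0\le Z(A')\le-Z(A)\le0$, so both would contain $p$.

We pass from the family in (15) to $\mathcal W$ by replacing $A^c$ with $A$ whenever $A\in\mathcal W$ and $1\notin A$. This gives
$$g\ge C(1-u_1)+(N-C)-\Lambda(u), \tag{16}$$
where
$$N=\sum_{A\in\mathcal W}\binom r{|A|-1},\qquad\Lambda(u)=\sum_{A\not\ni1}\binom q{|A|}Z(A)_+ .$$

*Step 3: $N\ge C$.* The theorem of Erdős et al. (1961) states that, for $1\le a\le q/2$, an intersecting family of $a$-subsets of a $q$-set has at most $\binom{q-1}{a-1}$ members. Let $n_a$ be the number of $a$-sets in $\mathcal W$. For $a<q/2$, the sets of sizes $a$ and $q-a$ contribute
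$$n_a\binom r{a-1}+\Big\{\binom qa-n_a\Big\}\binom ra$$
to $N$. This decreases in $n_a$, so it is at least its value for the family in (15), where $n_a=\binom{q-1}{a-1}$. For $a=0$ and $a=q/2$, the two families have the same $n_a$. Hence $N\ge C$.

*Step 4: $\Lambda(u)\le\frac C2(\tau-u_1)_+$.* If $u_1\ge\tau$, then $\Lambda(u)=0$. Otherwise $q\ge3$. The function $\Lambda$ is convex and positively homogeneous, and therefore subadditive.

Let $\mathbf 1_\nu$ be the vector with $\nu$ leading ones and zeros elsewhere. Clearly $\Lambda(\mathbf 1_1)=\Lambda(\mathbf 1_2)=0$. Let $\nu\ge3$, $1\notin A$ and $v=|A\cap\{2,\dots,\nu\}|$. At $u=\mathbf 1_\nu$ we have
$$Z(A)_+=(2v-\nu)_+\le\frac{v(v-1)}{\nu-1},$$
because $v(v-1)-(\nu-1)(2v-\nu)=(v-\nu)(v-\nu+1)\ge0$ for integers. The sets that avoid $1$ and contain two given elements have total weight
$$\sum_a\binom{q-3}{a-2}\binom qa=\binom{2q-3}{q-2}=\frac C2 .$$
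Summing over the $\binom{\nu-1}2$ pairs in $\{2,\dots,\nu\}$ gives $\Lambda(\mathbf 1_\nu)\le(\nu-2)C/2$.

Now write $(u_2,u_2,u_3,\dots,u_q)=\sum_{\nu\ge2}(u_\nu-u_{\nu+1})\mathbf 1_\nu$ with $u_{q+1}=0$. Subadditivity gives
$$\Lambda(u_2,u_2,u_3,\dots,u_q)\le\frac C2\sum_{l\ge3}u_l=\frac C2(\tau-u_2).$$
The claimed bound thus holds at $u_1=u_2$ and at $u_1=\tau$. By convexity in $u_1$, it holds in between.

*Step 5: conclusion.* Since $0<\tau\le1$, we have $(\tau-u_1)_+\le\tau(1-u_1)$ and $1-\tau/2>e^{-\tau}$. By (16) and Steps 3 and 4,
$$g/C\ge(1-u_1)(1-\tau/2)>(1-u_1)e^{-\tau}\ge\prod_{l=1}^q(1-u_l).\qquad■$$

## Appendix D. Proofs For Section 4

*Formula (6).* Summation by parts gives $|S_{\mu_1}(\omega)|\le3\pi/\omega$ on $(0,\pi k]$, and also $|S_{\mu_1}|\le3/2$. For $l\ge2$ we have $|S_{\mu_l}|\le2$, and $\mu_l$ converges weakly to $2t\,dt$. Dominated convergence in (4) gives (6).

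By Plancherel's theorem, (6) is the squared $L_2$ norm of the convolution of $\frac32x$ with $q-1$ copies of $\operatorname{sign}x$, each restricted to $[-1,1]$. This convolution is even or odd. Up to sign, its pieces at $x=j+y$, with $0\le y\le1$ and $j=0,\dots,q-1$, are as follows.

- For $q=2$: $\frac34(y^2+2y-2)$ and $\frac34(1-y^2)$.
- For $q=3$: $\frac14(2y^3+12y^2-18y)$, $\frac14(-3y^3-3y^2+12y-4)$ and $\frac14(y^3-3y+2)$.

Integrating the squares gives $39/20$ and $69/20$.

*Proposition 6.* Write $\sum_jw_{j,l}\sin(j\theta)/j=\sin\theta\;p_l(\cos\theta)$. As the weights vary, $p_l$ ranges over all real polynomials of degree at most $k-1$ with $p_l(1)=1$. With $p=\prod_lp_l$,
$$\mathbf{Var}(Y_i^{(q)})=\frac{\sigma^2}{\pi\Delta^{2q}}\int_{-1}^1p(x)^2(1-x^2)^{q-1/2}dx .$$
Among all polynomials of degree at most $K-q$ with $p(1)=1$, the integral is minimized by the normalized kernel polynomial at $1$. This is a multiple of the Jacobi polynomial $P_{K-q}^{(q+1/2,\,q-1/2)}$, and the minimum is
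$$\frac{4^q\,\Gamma(q+\frac12)\,\Gamma(q+\frac32)\,(K-q)!}{(K+\frac12)\,(K+q)!}$$
(Szegő, 1975, Theorem 3.1.3 and equation (4.5.3)). All $q(k-1)$ zeros of this polynomial lie in $(-1,1)$. Dividing them into $q$ groups of size $k-1$ gives admissible factors $p_l$, so the minimum is attained by (2). Inserting $\Gamma(q+\frac12)=\sqrt\pi\,(2q)!/(4^qq!)$ gives the stated value, and the limit follows by taking $K=qk\to\infty$.
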